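\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand\E{\mathbf{E}}
\newcommand\PP{\mathbf{P}}
\newcommand\R{\mathbf{R}}
\newcommand\T{\mathrm{T}}
\newcommand\G{\mathrm{G}}
\newcommand\tr{\operatorname{tr}}
\newcommand\eps{\varepsilon}

\title{The bottom of the spectrum \\ of diluted Wishart matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an $n\times m$ matrix with independent Bernoulli entries of parameter $c/n$, where $c>0$ is fixed and $m/n\to\alpha>0$. We assume that $\alpha\neq1$, or that $\alpha=1$ and $c<e$. We prove that its smallest nonzero singular value is $(\kappa+o(1))/\log n$ in probability, and that the limiting law of the singular values gives mass $\exp(-(\kappa+o(1))/\sigma)$ to $(0,\sigma]$ as $\sigma\to0$. The constant $\kappa$ is half the area of a planar domain, defined from the atom at zero of the limiting random tree. The convergence of the normalized logarithm of the pseudo-determinant follows.
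\end{abstract}

\section{Introduction}
Fix $c>0$ and let $A_n$ be an $n\times m$ matrix whose entries are independent Bernoulli variables with parameter $c/n$, where $m/n\to\alpha>0$. The spectral measure of the diluted Wishart matrix $W_n=c^{-1}A_nA_n^T$ converges to a law $\mu_{\alpha,c}$, which approaches the Marchenko-Pastur law $\mu_\alpha$ when $c$ is large. Noiry \cite{No} computed the first term of the expansion of $\mu_{\alpha,c}-\mu_\alpha$ in powers of $1/c$.

When $\alpha\ne1$, the law $\mu_\alpha$ has a gap $(0,(1-\sqrt\alpha)^2)$. For centered entries with a fixed law, unit variance and a finite fourth moment, the theorem of Bai and Yin \cite{BY} says that the smallest nonzero eigenvalue converges to the end of this gap. The correction found in \cite{No} puts no mass in the gap. On the other hand, it is observed there, using \cite{Sa}, that the atoms of $\mu_{\alpha,c}$ are dense in $\R_+$. Dilution therefore closes the gap, by a mechanism that this correction does not detect.

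In this paper we find what replaces the gap and the Bai-Yin theorem. Suppose that
\begin{equation}\label{hyp}
\alpha\neq1,\qquad\text{or}\qquad \alpha=1\ \text{ and }\ c<e .
\end{equation}
No other condition is imposed on $c$. Writing $\lambda^+_{\min}$ for the smallest nonzero eigenvalue, we prove that
\[
\sqrt{cx}\,\log\mu_{\alpha,c}\big((0,x]\big)\underset{x\to0}{\longrightarrow}-\kappa
\qquad\text{and}\qquad
c\,(\log n)^2\,\lambda_{\min}^+(W_n)\underset{n\to\infty}{\longrightarrow}\kappa^2,
\]
the second limit being in probability. These are Theorems \ref{thm1} and \ref{thm2}. The constant is
\begin{equation}\label{kappa}
\kappa=\frac12\,\mathrm{Area}\Big\{(\xi,\eta)\in\R^2:\ \alpha c^2\,\E\big[e^{\xi^2/X_0};X_0>0\big]\,\E\big[e^{\eta^2/X_1};X_1>0\big]\le1\Big\},
\end{equation}
where $X_0$ and $X_1$ are the masses at zero of the spectral measure of the limiting tree, seen from a row and from a column. Theorem \ref{thm2} also counts the eigenvalues of order $(\log n)^{-2}$.

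The kernel of diluted matrices is well understood, see Bordenave, Lelarge and Salez \cite{BLS} and Glasgow, Kwan, Sah and Sawhney \cite{GKSS}. For the spectrum next to zero, the closest work is that of Coste and Salez \cite{CS}, which covers $\alpha=1$. They showed that the mass of the singular values in $(0,\sigma]$ is $o(\sigma^2)$ if $c<e$, and that it is not $o(\sigma)$ if $c>e$. A restriction such as \eqref{hyp} is thus necessary. For the Laplacian of the Erd\H{o}s-R\'enyi graph, exponentially small tails, known as Lifshitz tails, were obtained by Khorunzhiy, Kirsch and M\"uller \cite{KKM} and by Heydenreich, M\"uller and Terveer \cite{HMT}, with different constants in the upper and lower bounds. The estimates on the smallest singular value of sparse rectangular matrices due to G\"otze and Tikhomirov \cite{GT} and to Dumitriu and Zhu \cite{DZ} concern mean degrees that grow at least like $\log n$.

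Section \ref{sec2} treats the limiting law. Small eigenvalues come from long paths in the tree. The branches attached to such a path, which may be infinite, turn it into a vibrating string with random masses and stiffnesses, and \eqref{kappa} is the optimal cost of a slow vibration. To show that nothing is cheaper, we prune the tree until it has a spectral gap and prove that very few cuts are needed.

Section \ref{sec3} treats the matrix itself. We first exclude singular values below some negative power of $\log n$. We then use the polynomial method of Chen, Garza-Vargas, Tropp and van Handel \cite{CGTH} to show that the finite size correction to the expected number of small singular values hardly depends on the size. It can therefore be read on a much smaller matrix, where the first bound shows that it is negligible.

\section{A Lifshitz tail at zero}\label{sec2}
Put $d=(d_0,d_1)=(\alpha c,c)$. Condition \eqref{hyp} means that $d$ belongs to the open set
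\[ \mathcal G=\{d\in(0,\infty)^2:\ d_0\ne d_1\ \text{ or }\ d_0=d_1<e\}. \]
Rows are said to be on side $0$ and columns on side $1$. In this section $i\in\{0,1\}$ and $j=1-i$. Consider the Galton-Watson process in which a vertex of side $i$ has a Poisson number of children with mean $d_i$, all on side $j$. We call the tree $\T_i$ when its root $o$ is on side $i$. Its adjacency operator is almost surely essentially self-adjoint \cite{BLS}. For a vertex $v$, let $\mu_v$ be the spectral measure at $v$ of the subtree formed by $v$ and its descendants, and let $X_v=\mu_v(\{0\})$. We write $X_i$ for the value at the root of $\T_i$, and similarly for other quantities. Then \eqref{kappa} defines $\kappa=\kappa(d)$, with $\alpha c^2=d_0d_1$.

Let $\nu_d$ be the image of $\E\mu_o$ under $s\mapsto|s|$, for the tree $\T_0$. By local convergence \cite{BL,No}, $\nu_d$ is the limit of the spectral measures of $(A_nA_n^T)^{1/2}$. The tree $\T_1$ describes $A_n^TA_n$ in the same way, so the corresponding measure equals $(d_1/d_0)\nu_d$ on $(0,\infty)$. In particular,
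\begin{equation}\label{rank}
d_1\E X_0+d_0=d_0\E X_1+d_1 .
\end{equation}

\begin{theorem}\label{thm1}
Let $d\in\mathcal G$. Then $0<\kappa(d)<\infty$ and
\[ \sigma\log\nu_{d'}\big((0,\sigma]\big)\longrightarrow-\kappa(d)\qquad\text{as }(d',\sigma)\to(d,0). \]
In particular, under \eqref{hyp}, $\sqrt{cx}\,\log\mu_{\alpha,c}((0,x])\to-\kappa$ as $x\to0$.
\end{theorem}

For $\alpha=1$, our tree is the local limit of the Erd\H{o}s-R\'enyi graph. The bound $o(\sigma^2)$ of \cite{CS} is thus replaced by the following.

\begin{corollary}
If $0<c<e$, the limiting spectral measure of the adjacency matrix of $G(n,c/n)$ gives mass $\exp(-(\kappa(c,c)+o(1))/\sigma)$ to $[-\sigma,\sigma]\setminus\{0\}$ as $\sigma\to0$.
\end{corollary}

The subtrees of the children of a vertex form a Poisson process. We will often use the Mecke formula: for a Poisson process $\mathcal P$ with intensity $\chi$, one has $\E\sum_{x\in\mathcal P}f(x,\mathcal P\setminus\{x\})=\int\E f(x,\mathcal P)\,\chi(\mathrm dx)$.

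\subsection{The atom at zero}
The first two lemmas adapt the analysis of \cite{BLS,CS} to bipartite trees. Consider the system and the function
\begin{equation}\label{fix}
q_0=e^{-d_0q_1},\quad q_1=e^{-d_1q_0};\qquad \mathcal M(q)=d_1q_0+d_0q_1+d_0d_1q_0q_1 .
\end{equation}
Up to an exchange of the sides, every $d\in\mathcal G$ satisfies the open condition
\begin{equation}\label{star}
d_0<d_1\quad\text{or}\quad d_1<e .
\end{equation}

\begin{lemma}\label{lem1}
For $d\in\mathcal G$, the function $\mathcal M$ has a unique maximizer $p=(p_0,p_1)$ among the solutions of \eqref{fix}. It depends continuously on $d$, and $\rho:=d_0d_1p_0p_1<1$. Under \eqref{star}, it is the solution with the smallest second coordinate.
\end{lemma}
\begin{proof}
Assume \eqref{star}, and put $x=d_1q_0$, $y=d_0q_1$. The solutions correspond to the critical points of
\[ \psi(y)=d_1e^{-y}+y+y\log(d_0/y),\qquad y>0, \]
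and $\psi=\mathcal M$ at these points. The maximum of $\psi$ is attained at one of them. We have $y\psi''(y)=d_1ye^{-y}-1$, which equals $xy-1$ at a critical point. Hence $xy\le1$ at a maximizer. Equality would force $\psi'''(y)=0$, that is $x=y=1$ and $d=(e,e)$. So $xy<1$.

If $d_1<e$, then $\psi$ is strictly concave and the solution is unique. Suppose $d_0<d_1$, and let $\tilde\psi$ be obtained by exchanging $d_0$ and $d_1$. It has the same maximal value as $\psi$, by the symmetry of \eqref{fix}. At a maximizer of $\psi$,
\[ 0\ge\tilde\psi(y)-\psi(y)=x(d_0/d_1-1)+y\log(d_1/d_0)\ge(y-x)\log(d_1/d_0). \]
Thus $y\le x$, so $y<1$ and $\psi''<0$ on $(0,y]$. This shows that $y$ is the smallest critical point. Continuity follows from uniqueness.
\end{proof}

From now on $d\in\mathcal G$. The functions $h_v(t)=\int t(s^2+t^2)^{-1}\mu_v(\mathrm ds)$ satisfy
\begin{equation}\label{cav}
h_v(t)=\Big(t+\sum_wh_w(t)\Big)^{-1},\qquad t>0,
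\end{equation}
where $w$ runs over the children of $v$, see \cite{BLS}. Put $Y_v=\int s^{-2}\mu_v(\mathrm ds)\in(0,\infty]$. Letting $t\to0$ gives
\begin{equation}\label{rec}
X_v=\Big(1+\sum_wY_w\Big)^{-1},\qquad Y_v=\Big(\sum_wX_w\Big)^{-1}.
\end{equation}
We call $v$ \emph{free} if $X_v>0$, and \emph{frozen} otherwise; this is the \emph{type} of $v$. A column is \emph{$k$-free} if each of its children has a $(k-1)$-free child, no column being $0$-free. By \eqref{rec}, a $k$-free column is free. The probability of being $k$-free is the $k$-th iterate of $t\mapsto\exp(-d_1e^{-d_0t})$ at $0$. Under \eqref{star}, it increases to $p_1$.

\begin{lemma}\label{lem2}
The root of $\T_i$ is free with probability $p_i$, and $d_j\E X_i+d_i=\mathcal M(p)$. Almost surely, a vertex is free if and only if it has no free child.
\end{lemma}
\begin{proof}
Take any solution of \eqref{rec} with $X$ defined on side $i$ and $Y$ on side $j$, each value being a fixed measurable function of the subtree. Let $X,Y$ be independent copies of these values. Then $q_i=\PP(X>0)$ and $q_j=\PP(Y=\infty)$ solve \eqref{fix}. Put $\Theta=\E[XY/(1+XY);Y<\infty]$. We have $1-X_v=\sum_wX_vY_w$ when $X_v>0$, and $1=\sum_wY_vX_w$ when $Y_v<\infty$. The Mecke formula turns these identities into
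\[ q_i-\E X=d_i\Theta,\qquad 1-q_j=d_j(q_iq_j+\Theta). \]
Eliminating $\Theta$, we get
\begin{equation}\label{mean}
d_j\E X+d_i=\mathcal M(q).
\end{equation}
Assume \eqref{star}. Iterating \eqref{rec} from $X=0$ on the columns produces an increasing sequence, whose limit $\underline X\le X_1$ is a solution. It is positive exactly when the root is $k$-free for some $k$, which has probability $p_1$. By \eqref{mean}, both sides of \eqref{rank} are therefore at least $\mathcal M(p)$. By \eqref{mean} and Lemma \ref{lem1}, $q=p$ for both of the solutions given by the spectral measures. Thus $\PP(X_i>0)=\PP(Y_i=\infty)=p_i$. Since $X_v>0$ implies $Y_v=\infty$, these two events coincide almost surely, and \eqref{rec} gives the last claim.
\end{proof}

The recursion can now be written
\begin{equation}\label{rec2}
Z_v:=1+\sum_{w\text{ frozen}}Y_w\quad\text{for all }v,\qquad Y_v=\Big(\sum_{w\text{ free}}\frac1{Z_w}\Big)^{-1}\quad\text{for frozen }v,
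\end{equation}
with $X_v=1/Z_v$ for free $v$. The free and the frozen children of $v$ form independent Poisson processes. So $Z_v$ is independent of the type of $v$, and the inequality in \eqref{kappa} reads $\rho\,\E e^{\xi^2Z_0}\,\E e^{\eta^2Z_1}\le1$.

Let $\Phi_k(\mathbf z)$ be the value of $Z_o$ computed from \eqref{rec2} when the values $Z_w=z_w\ge0$ are prescribed at the free vertices of depth $2k$. This function depends only on the first $2k$ generations and their types. It is nondecreasing and concave, as are sums and harmonic sums. The variables
\[ Z^{(k)}:=\Phi_k(\mathbf 1)=\Phi_{k+1}(\mathbf 0) \]
increase with $k$ and are bounded by $Z_o$.

\begin{lemma}\label{lem3}
Almost surely $Z^{(k)}\to Z_o$. The law of $Z_i$ is weakly continuous in $d\in\mathcal G$, and $\E e^{uZ_i}<\infty$ for some $u>0$.
\end{lemma}
\begin{proof}
The variable $\mathbf 1_{\text{free}}/\lim Z^{(k)}$ defines a solution of \eqref{rec} which is at least $X_i$. It has the same mean by \eqref{mean}, so the two are equal. The law of the first $2k$ generations with their types is continuous in $d$ in total variation, and $\E[1/Z_i]$ is continuous by Lemma \ref{lem2}. Hence $\E|1/Z^{(k)}-1/Z_i|$ is continuous in $d$. As it tends to $0$ with $k$, the second claim follows.

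For a frozen root of side $i$, let $Y^{(k)}=(\sum_{w\text{ free}}1/Z_w^{(k)})^{-1}$. Fix $L\ge1$ and set $\tau_k=\E[e^{uY^{(k)}};\text{ frozen},\,Y^{(k)}>L]$, so that $\tau_0=0$. Every free child satisfies $Z_w^{(k+1)}\ge Y^{(k+1)}$. By the Mecke formula,
\[ \tau_{k+1}\le d_ip_j\,e^{-d_ip_j\PP(Z_j\le L)}\;\E\big[e^{uZ_j^{(k+1)}};Z_j^{(k+1)}>L\big]. \]
Now $Z_j^{(k+1)}$ is $1$ plus a Poisson sum of copies of $Y^{(k)}$. Let $S$ be what remains after the terms larger than $L$ are removed. The last expectation is at most
\[ \big(\E e^{2uS}\,\PP(Z_j>L)\big)^{1/2}+\E e^{uS}\,\big(e^{d_j\tau_k}-1\big). \]
For fixed $L$, $\E e^{2uS}\to1$ as $u\to0$, uniformly in $k$. Recall that $e^{-d_ip_j}=p_i$. Choose $\delta>0$ with $\rho e^{d_j\delta}<1$, then $L$ large, then $u$ small. Then $\tau_k\le\delta$ implies $\tau_{k+1}\le\delta$. So $\E e^{uZ_j^{(k)}}$ is bounded in $k$, and monotone convergence concludes.
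\end{proof}

Since $\rho<1$ and $Z_i\ge1$, we obtain $0<\kappa\le\frac\pi2\log(1/\rho)$. For $x\ge0$, define
\[ \gamma_i(x)=\sup\big\{u\ge0:\ \rho\,\E e^{uZ_j}\,\E e^{ux^2Z_i}\le1\big\},\qquad I_i(x)=\int_0^x\gamma_i . \]
The supremum is attained, by monotone convergence. The function $\gamma_i$ is positive and nonincreasing, so $I_i$ is concave and subadditive. The map $(u,x)\mapsto(\sqrt u,x\sqrt u)$ has Jacobian $1/2$, and $x^2\gamma_i(x)=\gamma_j(1/x)$. Therefore
\begin{equation}\label{dual}
I_i(\infty)=\kappa,\qquad I_i(x)+I_j(1/x)=\kappa .
\end{equation}

\subsection{Pruning the tree}
We prove the upper bound in Theorem \ref{thm1}. The functions $\gamma_i,I_i$ and the laws of $Z_0,Z_1$ refer to $d$, while the tree has parameter $d'$. Fix $\theta\in(1/2,1)$ and $b>0$, and set
\[ J_i(t)=\frac\theta\sigma\,I_i(\sigma t),\qquad \Gamma(z,z')=\big(1/z-\sigma^2z'\big)_+^{-1}\in(0,\infty]. \]
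Note that $J_i(t)\le\min(\theta\gamma_i(0)t,\kappa/\sigma)$ and that $\Gamma(z,z'+z'')=\Gamma(\Gamma(z,z'),z'')$. From \eqref{dual} and the subadditivity of $I_j$,
\begin{equation}\label{sub}
J_i(\Gamma(z,z'))\le J_i(z)+J_j(z').
\end{equation}

Stop the tree at depth $D$ and delete the frozen vertices of the last generation. The types of the remaining vertices are determined by this finite tree, through the rule of Lemma \ref{lem2}. The \emph{height} of a vertex is $D$ minus its depth. At height $0$, put $\hat Z=1$, and $\hat Y=0$ for the deleted vertices. Going upwards, put
\begin{equation}\label{hat}
\hat Z_v=1+\sum_{w\text{ frozen, not cut}}\hat Y_w,\qquad
\hat Y_v=\Big(\sum_{w\text{ free}}\frac1{\hat Z_w}-\sigma^2\hat Z_v\Big)_+^{-1}\quad\text{for frozen }v,
\end{equation}
where a frozen vertex is \emph{cut} if $\hat Y_v>b/\sigma$. As before, $\hat Z_v$ is independent of the free children of $v$, hence of its type. For a vertex of side $i$ and height $h$, let
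\[ \tau_{i,h}=\E\big[e^{J_i(\hat Y)};\ \text{frozen},\ \hat Y>L\big]. \]

\begin{lemma}\label{lem4}
There exist $\delta\in(0,1)$ and $L$ such that $\tau_{i,h}\le\delta$ for all $i$ and $h$, whenever $(d',\sigma)$ is close enough to $(d,0)$.
\end{lemma}
\begin{proof}
We have $\tau_{i,0}=0$. Assume the bound on both sides at all heights below $h$. In this proof, $o(1)$ refers to $(d',\sigma)\to(d,0)$ with $L$ fixed, and is uniform in $h$. We write $o_L(1)$ for a quantity which depends only on $d,\theta,L$ and vanishes as $L\to\infty$.

\emph{Step 1: comparison with $Z$.} We have $J_i(t)\ge\theta\gamma_i(b)t$ for $t\le b/\sigma$. So the induction hypothesis gives $\E\hat Z\le C_L$ at all heights up to $h$, with $C_L$ independent of $\sigma$ and $h$. Let $v$ have height at most $h$, and fix $k$. With probability $1-o(1)$, all values of $\hat Z$ at $v$ and in the $2k$ generations below it are at most $\sigma^{-1/2}$. On this event, the terms in $\sigma^2$ in \eqref{hat} multiply each $\hat Y$ by at most $(1-\sigma)^{-1}$. Hence $(1-\sigma)^k\hat Z_v\le Z_v^{(k)}$ if the height of $v$ is less than $2k$. Otherwise $(1-\sigma)^k\hat Z_v\le\Phi_k(\hat{\mathbf Z})$, where $\hat{\mathbf Z}$ lists the values found $2k$ generations below $v$. Conditionally on these generations and their types, concavity gives
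\[ \E\big[\Phi_k(\hat{\mathbf Z})-Z_v^{(k)}\,\big|\,\cdot\,\big]\le\Phi_k(C_L\mathbf 1)-\Phi_k(\mathbf 1)\le C_L\big(Z_v^{(k)}-Z_v^{(k-1)}\big). \]
The variable inside the expectation is nonnegative, since $\hat Z\ge1$. Taking $k$ large and using Lemma \ref{lem3}, we find that $(\hat Z_v-Z_v)_+\to0$ in probability, uniformly in the height.

Call a term $\hat Y_w$ of $\hat Z_v$ \emph{big} if it exceeds $L$, and let $S_v$ be $\hat Z_v$ without its big terms. It is independent of the big terms, and each of its exponential moments is bounded in terms of $L$. Suppose that $v$ has side $i$. By the comparison above and the continuity in Lemma \ref{lem3}, uniformly for $u\geq0$ in a bounded set,
\begin{equation}\label{comp}
\begin{gathered}
\E e^{uS_v}\le\E e^{uZ_i}+o(1),\qquad \PP(\hat Z_v>L/2)\le\PP(Z_i>L/3)+o(1),\\
\E[e^{uS_v};S_v>L/2]\le\E[e^{uZ_i};Z_i>L/3]+o(1).
\end{gathered}
\end{equation}

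\emph{Step 2: reduction to one free child.} Let $v$ have side $i$ and height $h$. The event $\hat Z_v>\sigma^{-2}/L$ requires at least $1/(2bL\sigma)$ children. Its probability is $o(e^{-\kappa/\sigma})$, so it contributes $o(1)$ to $\tau_{i,h}$. Outside this event, $\hat Y_v>L$ forces $\hat Z_w>L/2$ for every free child $w$. Moreover $\hat Y_v\le\Gamma(\hat Z_w,\hat Z_v)$ for each of them. The Mecke formula and \eqref{comp} give
\begin{equation}\label{step2}
\tau_{i,h}\le o(1)+\big(d_ip_ip_j+o_L(1)+o(1)\big)\,\E\big[e^{J_i(\Gamma(\hat Z,\hat Z'))};\hat Z>L/2\big].
\end{equation}
Here $\hat Z$ and $\hat Z'$ are independent. The first has side $j$ and height $h-1$, and the second has side $i$ and height $h$. Let $S,S'$ be these variables without their big terms. By \eqref{sub} and the induction hypothesis, replacing $\hat Z'$ by $S'$ in \eqref{step2} costs at most a factor $e^{d_i'\delta}$. Furthermore,
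\begin{equation}\label{crude}
J_i(\Gamma(\hat Z,S'))\le\theta\gamma_i(0)S+\theta\gamma_j(0)S'+\sum_{B\text{ big term of }\hat Z}J_i(B).
\end{equation}
By \eqref{comp}, both $\E e^{\theta\gamma_i(0)S}$ and $\E e^{\theta\gamma_j(0)S'}$ are at most $\rho^{-1}+o(1)$.

\emph{Step 3: the big terms of $\hat Z$.} By \eqref{crude} and \eqref{comp}, the event that $\hat Z$ has no big term contributes $o_L(1)+o(1)$ to the expectation. The event that it has at least two contributes at most $C\delta^2$, where $C$ does not depend on $L$ or $\delta$.

Suppose that there is exactly one, equal to $t$, and put $x=\sigma t\le b$. If $S,S'\le\sigma^{-1/2}$, then $\Gamma(t+S,S')=t+S+(x^2+o(1))S'$. By concavity,
\[ J_i(\Gamma(t+S,S'))-J_i(t)\le\theta\gamma_i(x)\big(S+(x^2+o(1))S'\big). \]
Larger values of $S$ or $S'$ are negligible, by \eqref{crude} and their exponential moments. Using \eqref{comp}, Jensen's inequality and the definition of $\gamma_i(x)$, we get, uniformly in $t$,
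\[ \E e^{J_i(\Gamma(t+S,S'))-J_i(t)}\le\big(\E e^{\gamma_i(x)Z_j}\,\E e^{\gamma_i(x)x^2Z_i}\big)^\theta+o(1)\le\rho^{-\theta}+o(1). \]
This case therefore contributes at most $d_j\delta\rho^{-\theta}+o(1)$. Altogether,
\[ \tau_{i,h}\le\rho^{1-\theta}e^{d_i\delta}\,\delta+C\delta^2+o_L(1)+o(1). \]
Since $\rho^{1-\theta}<1$, this is at most $\delta$ if we take $\delta$ small, then $L$ large, then $(d',\sigma)$ close to $(d,0)$.
\end{proof}

By Lemma \ref{lem4}, a vertex is cut with probability at most $\beta=\max_ie^{-\theta I_i(b)/\sigma}$. Let $\hat\T$ be the tree obtained by removing all cut vertices other than the root, with their descendants. Whether a vertex is cut depends only on its own pruned subtree. By Poisson thinning, conditionally on $\hat\T$, the number of cut children of each vertex of $\hat\T$ is thus Poisson with mean $O(\beta)$.

Let $H$ and $\hat H$ be the adjacency matrices of the finite tree and of $\hat\T$, and suppose that the root is not cut. Then $\hat H$ has no eigenvalue $s\in(0,\sigma]$. Indeed, running \eqref{hat} on $\hat\T$ with $s$ in place of $\sigma$ gives smaller values, which are positive and finite. Gaussian elimination of $s-\hat H$ from the leaves has pivots $s\hat Z_v$ at the free vertices and $-1/(s\hat Y_v)$ at the frozen ones, and none of them is zero.

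Let $\Pi$ be the spectral projection of $H$ on $[\sigma/4,\theta\sigma]$, and let $\mathcal C$ be the circle with diameter $[\sigma/8,(1+\theta)\sigma/2]$. Extend $\psi_z=(z-\hat H)^{-1}e_o$ by zero outside $\hat\T$. Then $(z-H)\psi_z=e_o-r_z$, where $r_z$ equals $\psi_z(v)$ at each cut child of $v\in\hat\T$ and vanishes elsewhere. As $\psi_z$ is analytic inside $\mathcal C$,
\[ \Pi e_o=\frac1{2\pi\mathrm i}\oint_{\mathcal C}(z-H)^{-1}\Pi r_z\,\mathrm dz . \]
On $\mathcal C$, both $\|(z-H)^{-1}\Pi\|$ and $\|\psi_z\|$ are $O(1/\sigma)$, and $\E[\|r_z\|^2\,|\,\hat\T]=O(\beta)\|\psi_z\|^2$. Adding the probability that the root is cut, we get $\E\|\Pi e_o\|^2=O(\beta\sigma^{-2})$, uniformly in $D$. The spectral measures at the root converge weakly as $D\to\infty$, so
\[ \nu_{d'}\big((\sigma/4,\theta\sigma)\big)\le C\sigma^{-2}\max_ie^{-\theta I_i(b)/\sigma}. \]
Summing over the scales $2^{-k}\sigma$, and then letting $\theta\to1$ and $b\to\infty$, gives the upper bound in Theorem \ref{thm1}.

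\subsection{Negative moments and the lower bound}
By the upper bound, almost surely, $\mu_v$ has finite negative moments of all orders for every frozen $v$. So $h_v(t)/t$ has an asymptotic expansion in powers of $\lambda=-t^2$, namely
\[ Y_v[\lambda]=\sum_{r\ge1}\lambda^{r-1}\int s^{-2r}\mu_v(\mathrm ds). \]
Put $Z_v[\lambda]=1+\sum_{w\text{ frozen}}Y_w[\lambda]$. If $v$ has exactly one free child $w$, then \eqref{cav} gives the identity of formal series
\begin{equation}\label{formal}
Y_v[\lambda]=\big(1/Z_w[\lambda]-\lambda Z_v[\lambda]\big)^{-1}=\sum_{k\ge0}\lambda^kZ_v[\lambda]^kZ_w[\lambda]^{k+1}.
\end{equation}

Fix a large $K$ which is not an atom of the laws of $Z_0,Z_1$ at the parameter $d$. A \emph{chain} of length $\ell$ in $\T_0$ is a descending path $o=v_\ell,w_\ell,v_{\ell-1},\dots,w_1,v_0$ such that $w_k$ is the only free child of $v_k$, $Y_{v_0}>K$, and
\[ R_k:=Z_{w_k}-Y_{v_{k-1}}\le K,\qquad M_k:=Z_{v_k}\le K\qquad(1\le k\le\ell). \]
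There is at most one chain of length $\ell$, because $v_{k-1}$ is the only child of $w_k$ with $Y>K$. By the Mecke formula, the probability of a chain with $(R_k,M_k)_k$ in a set $\mathcal B\subset[1,K]^{2\ell}$ is
\begin{equation}\label{chain}
\PP(K<Y_0<\infty)\;\rho^\ell\;\PP\big((R_k,M_k)_k\in\mathcal B\big),
\end{equation}
where now the $R_k$ and $M_k$ are independent copies of $Z_1$ and $Z_0$. All factors are evaluated at $d'$. The first is bounded below near $d$, since $Z_1^{(1)}$ is unbounded.

Given a chain, define $y_0=0$ and $y_k(\lambda)=(1/(R_k+y_{k-1}(\lambda))-\lambda M_k)^{-1}$. By \eqref{formal}, each coefficient of $Y_o[\lambda]$ is at least the corresponding coefficient of $y_\ell(\lambda)$. This is the continued fraction of a Stieltjes string:
\[ y_\ell(\lambda)=\sum_a\frac{u_a(\ell)^2}{\lambda_a-\lambda}, \]
where $(\lambda_a,u_a)$ are the eigenpairs of the form $\sum_k(u(k)-u(k-1))^2/R_k$, with $u(0)=0$, for the normalization $\sum_kM_ku(k)^2=1$. The ground state is positive and increasing, so $u_1(\ell)^2\ge1/(K\ell)$. If $\lambda_1>\sigma^2$, the same holds for the shorter strings, and all $y_k(\sigma^2)$ with $k\geq1$ lie in $(0,\infty)$. We say that the chain \emph{explodes} if one of them does not. In that case,
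\begin{equation}\label{expl}
\int s^{-2r}\mu_o(\mathrm ds)\ge\frac{\sigma^{-2r}}{K\ell}\qquad\text{for all }r\ge1 .
\end{equation}

\begin{lemma}\label{lem5}
Let $\eps>0$. For $(d',\sigma)$ close to $(d,0)$ and a suitable $K$, there is $\ell=O(1/\sigma)$ such that an exploding chain of length $\ell$ exists with probability at least $e^{-(\kappa+\eps)/\sigma}$.
\end{lemma}
\begin{proof}
Let $\gamma^K(x)$ be the root $u$ of
\[ \rho\,\E[e^{uZ_1};Z_1\le K]\,\E[e^{ux^2Z_0};Z_0\le K]=1, \]
at the parameter $d$. It is positive and continuous in $x$. As $K$ grows, it decreases to $\gamma_0(x)$ and is eventually at most $\log(2/\rho)/(1+x^2)$. We can thus choose $K$ and $\eta>0$ so that $I(x)=(1+\eta)\int_0^x\gamma^K$ satisfies $I(\infty)<\kappa+\eps/2$.

Put $x_k=\sigma y_k(\sigma^2)$, and let $T\le b/\sigma+1$ be the first time that $x_k>b$. If $k\le T$ and $R_k,M_k\le K$, then $x_k-x_{k-1}=\sigma(R_k+x_{k-1}^2M_k)+O(\sigma^2)$. By the choice of $I$ and Lemma \ref{lem3}, the process
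\[ \rho(d')^k\,e^{I(x_k)/\sigma}\,\mathbf 1\{R_l,M_l\le K\text{ for all }l\le k\}, \]
stopped at $T$, is a submartingale when $(d',\sigma)$ is close to $(d,0)$. Hence
\[ \sum_k\rho(d')^k\,\PP(T=k,\ R_l,M_l\le K\text{ for all }l\le k)\ge e^{-I(\infty)/\sigma}. \]
We keep the largest term. Until the explosion, $1/x_k$ decreases by at least $\sigma$ at each step. So $\lceil1/(b\sigma)\rceil$ further steps suffice, and each multiplies \eqref{chain} by at least $\rho/2$. It remains to take $b$ large.
\end{proof}

Let $r=\lceil\kappa/(2\sigma)\rceil$. By Lemma \ref{lem5} and \eqref{expl},
\[ \int_{(0,\infty)}(\sigma/s)^{2r}\,\nu_{d'}(\mathrm ds)\ge e^{-(\kappa+o(1))/\sigma}. \]
For every $\eps>0$, the upper bound gives $\nu_{d'}((0,s])\le Ce^{-(\kappa-\eps)/s}$ for all $s>0$ and all $d'$ near $d$. Fix $\eta\in(0,1)$. After an integration by parts, the region $|s/\sigma-1|>\eta$ contributes at most
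\[ \exp\Big(-\frac\kappa\sigma\Big(\min_{t>0,\,|t-1|\ge\eta}\big(\log t+1/t\big)+o(1)\Big)\Big). \]
The minimum is larger than $1$, so this region is negligible. Therefore
\[ \nu_{d'}\big((0,(1+\eta)\sigma]\big)\ge(1-\eta)^{2r}e^{-(\kappa+o(1))/\sigma}. \]
Letting $\eta\to0$ ends the proof of Theorem \ref{thm1}.

\section{A Bai-Yin theorem for diluted matrices}\label{sec3}
We return to $A_n$. Let $\mathcal N_n(\sigma)$ be the number of its singular values in $(0,\sigma]$.

\begin{theorem}\label{thm2}
Assume \eqref{hyp}. If $0<t<\kappa$, then $\PP(\mathcal N_n(t/\log n)=0)\to1$. If $t>\kappa$, then
\[ \frac{\log\mathcal N_n(t/\log n)}{\log n}\longrightarrow1-\frac\kappa t\qquad\text{in probability}. \]
In particular, the smallest nonzero singular value of $A_n$, multiplied by $\log n$, converges to $\kappa$ in probability.
\end{theorem}

\begin{corollary}\label{cor2}
Assume \eqref{hyp}. Let $\phi$ be continuous on $(0,\infty)$, with $|\phi(x)|\le C(x^k+x^{-k})$ for some $C,k$. Then, in probability,
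\[ \frac1n\sum_{\lambda\in\mathrm{Spec}(W_n),\ \lambda>0}\phi(\lambda)\longrightarrow\int_{(0,\infty)}\phi\,\mathrm d\mu_{\alpha,c}. \]
This applies to the logarithm of the pseudo-determinant of $W_n$ and to all the moments of its pseudo-inverse.
\end{corollary}

\begin{remark}
Centering the entries is a perturbation of rank one. It does not change $\mu_{\alpha,c}$, but it may change the smallest nonzero singular value. The two statements above concern the matrix of zeros and ones.
\end{remark}

We use McDiarmid's inequality, the Efron-Stein inequality and Talagrand's inequality for convex functions, all of which can be found in \cite{BLM}.

\subsection{A first lower bound}
\begin{prop}\label{prop1}
Let $A$ be an $n\times m$ matrix with independent Bernoulli entries of parameter $\mathsf p$, where $n\to\infty$ and $(m\mathsf p,n\mathsf p)\to d\in\mathcal G$. There is $C=C(d)$ such that, with probability $1-O(n^{-3})$, $A$ has no singular value in $(0,(\log n)^{-C})$.
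\end{prop}

Transposing if necessary, we assume \eqref{star}. Let $\G$ be the bipartite graph of $A$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-a})$ for every $a$. We need three standard facts.
\begin{enumerate}
\item[(a)] W.o.p., all degrees are at most $\log n$, and so $\|A\|\le\log n$.
\item[(b)] The proportion of rows, or of columns, whose ball of a fixed radius has a given property is w.o.p.\ within any fixed $\eps$ of its value for the tree. Indeed, on the event in (a), the count is Lipschitz in the rows with a constant $(\log n)^{O(1)}$, and McDiarmid's inequality applies to a Lipschitz extension.
\item[(c)] For every $C_1$ there is $C_2$ such that, with probability $1-O(n^{-3})$, every connected subgraph with at most $C_1\log n$ vertices has at most $C_2$ independent cycles. Indeed, the expected number of connected subgraphs with $k$ vertices and $k-1+l$ edges is at most $nC^k(Ck^2/n)^l$.
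\end{enumerate}

A column of a graph is called $k$-free if its ball of radius $2k$ is a tree whose root is $k$-free. Choosing one child for each row met in the recursive definition gives a \emph{witness} tree. Alternating signs on the columns of the witness define a vector of the kernel. In the other direction, we say that a column $v$ is \emph{pinned} by a matrix $M$ if
\[ |u(v)|\le(\log n)\|Mu\|\qquad\text{for all }u . \]
A $k$-free column is never pinned. The next lemma shows that almost every column is one or the other. Adding rows with a single nonzero entry is a device from the study of the rank \cite{CEGHR}. We combine it with a sample compression argument \cite{FW}; see also \cite{CLMMPS}.

\begin{lemma}\label{lem6}
Assume \eqref{star}. For every $\eps>0$, w.o.p.\ at least $(1-p_1-\eps)m$ columns are pinned by $A$.
\end{lemma}
\begin{proof}
We may assume that $\eps<1-p_1$. Let $A'$ consist of the first $\lfloor(1-\delta)n\rfloor$ rows, and use primes for the corresponding limiting quantities. Choose $\delta$ so small that \eqref{star} still holds and $p_1'\le p_1+\eps/3$. Let $U$ be the set of $k$-free columns of $A'$, and $N(U)$ the set of their neighbours. In a tree, a row adjacent to a $k$-free column has at least two free children. This has probability $1-p_0'-d_0p_0'p_1'$. By Lemma \ref{lem2},
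\[ p_1'-\frac{d_1'}{d_0}\big(1-p_0'-d_0p_0'p_1'\big)=\E X_1' . \]
Let $\zeta\in(0,\eps/3)$. For large $k$, fact (b) shows that w.o.p.\ $|U|\le(p_1'+\zeta)m$ and $|U|-|N(U)|\ge(\E X_1'-\zeta)m$. The vectors of $\ker A'$ supported in $U$ form a space of at least the latter dimension. For small $s>0$, the number of eigenvalues of $A'^TA'$ in $[0,s^2]$ is w.o.p.\ at most $(\E X_1'+\zeta)m$, by weak convergence, interlacing and McDiarmid's inequality. So there is a space $V$, determined by $A'$ and of dimension at most $r=\lceil2\zeta m\rceil$, such that every $u\in\R^m$ can be written
\[ u=u_0+u_1+u_2,\qquad \operatorname{supp}u_0\subset U,\quad u_1\in V,\quad \|u_2\|\le\|A'u\|/s . \]

W.o.p., at least $N=\lfloor\delta'n\rfloor$ of the other rows have exactly one nonzero entry, located outside $U$. Here $\delta'>0$ does not depend on $\zeta$. Given $A'$, the first $N$ locations $v_1,\dots,v_N$ are independent and uniform in $U^c$. Say that $I\subset\{1,\dots,N\}$ \emph{controls} a column $v$ if $f(v)^2\le\sum_{l\in I}f(v_l)^2$ for all $f\in V$.

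Some set $I$ of size $2r$ controls all the $v_l$. To see this, represent $f\mapsto f(v_l)$ by a vector $a_l\in V$, work in the span of these vectors, and choose $I$ to maximize the determinant of $\Sigma_I=\sum_{l\in I}a_la_l^T$. Let $l_0\notin I$ and $I'=I\cup\{l_0\}$. Removing $l$ from $I'$ multiplies the determinant by $1-a_l^T\Sigma_{I'}^{-1}a_l$. The $2r+1$ numbers $a_l^T\Sigma_{I'}^{-1}a_l$ have sum at most $r$, and by maximality the smallest is that of $l_0$. It is thus at most $1/2$, which is equivalent to $a_{l_0}^T\Sigma_I^{-1}a_{l_0}\le1$. Hence $I$ controls $v_{l_0}$.

The probability that some $I$ of size $2r$ controls all the $v_l$, but fails to control $\eps m/3$ columns of $U^c$, is at most $\binom N{2r}(1-\eps/3)^{N-2r}$. This is exponentially small if $\zeta$ is small. Finally, by (a), a controlled column $v\notin U$ satisfies
\[ |u(v)|\le\Big(\sum_lu(v_l)^2\Big)^{1/2}+\big(1+\sqrt{\log n}\big)\|u_2\|\le(\log n)\|Au\| \]
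for large $n$.
\end{proof}

We next show that the undecided columns form small clusters. Call the first $\lfloor(1-\delta)n\rfloor$ rows \emph{old} and the others \emph{new}. Let $A'$ be the matrix of the old rows, and
\[ F=\big\{v:\ |u(v)|\le(\log n)^3\|A'u\|\text{ for all }u\big\}. \]
Put $\mathcal R_0=\emptyset$. Let $\mathcal R_t$ be the set of rows having a neighbour all of whose other neighbours are in $\mathcal R_{t-1}$. This increasing sequence is a one-sided version of the leaf removal of Karp and Sipser \cite{KS}. Let $\G^\circ$ be the graph induced by the rows outside $\mathcal R_{k+1}$ and the columns outside $F$.

\begin{lemma}\label{lem7}
There are constants $\delta,k,C_0$ such that, with probability $1-O(n^{-3})$, every component of $\G^\circ$ has fewer than $\ell=\lceil C_0\log n\rceil$ columns.
\end{lemma}
\begin{proof}
Let $\eps>0$ be small. Choose $\delta\le\eps$ so that removing the new rows preserves \eqref{star} and changes $p_1$ by less than $\eps$. Choose $k$ so that the probability of being $k$-free exceeds $p_1-\eps$. We work on the events in (a) and (c), with $C_1=3C_0$.

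If the conclusion fails, $\G^\circ$ contains a tree $T$ with exactly $\ell$ columns, whose leaves are all columns. It has fewer than $2\ell$ vertices. Let $N$ be the set of all rows adjacent to a column of $T$, and let $\G''$ be $\G$ without $N$ and without the columns of $T$. A row of $N$ is called
\begin{itemize}
\item \emph{dead} if it has a neighbour which is $k$-free in $\G''$;
\item \emph{useful} if it is old and all its neighbours outside $T$ are pinned by the old rows of $\G''$;
\item \emph{doubtful} otherwise.
\end{itemize}
Call a vertex of $T$ \emph{spoiled} if some non-backtracking walk of length between $1$ and $2k+2$ goes from it to $T$ without using an edge of $T$. The union of $T$ and of such walks from $l$ distinct vertices has at least $l/2$ independent cycles. Indeed, after contracting $T$, all degrees are at least $2$ and one is at least $l$. By (c), at most $2C_2$ vertices are spoiled.

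Let $r$ be a dead row which is either an unspoiled vertex of $T$, or a neighbour outside $T$ of an unspoiled column. Then the only edge between $N$ and the columns of the corresponding witness joins $r$ to its root. It follows by induction that $r\in\mathcal R_k$. The unspoiled vertices of $T$ therefore have the following properties.
\begin{enumerate}
\item A row is not dead.
\item A column $v$ has no useful neighbour outside $T$. Otherwise the equation of that row would give $|u(v)|\le(1+\log^2n)\|A'u\|$, and $v$ would be in $F$.
\item A leaf has a doubtful neighbour outside $T$. Otherwise all these neighbours would be dead, and its neighbour in $T$ would be in $\mathcal R_{k+1}$.
\end{enumerate}

Fix a labelled tree $T$ and the set of its spoiled vertices, and condition on the presence of the edges of $T$. Reveal the other edges at the columns of $T$, and then $\G''$. We may assume that $|N|\le\ell\log n$, and that distinct unspoiled columns have no common neighbour outside $T$. The graph $\G''$ has independent edges and the same limiting parameters as $\G$. By (b) and Lemma \ref{lem6}, w.o.p.\ it has at least $(p_1-\eps)m$ columns which are $k$-free and $(1-p_1-2\eps)m$ columns pinned by its old rows. The exceptional event can be ignored, since the expected number of trees $T$ in $\G$ is $n^{O(1)}$.

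The edges between $N$ and the columns of $\G''$ have not been revealed. So, independently, each row of $N$ is dead with probability at least $1-p_0-O(\eps)$, and each old one is useful with probability at least $p_0-O(\eps)$. Let $a_v$ and $b_v$ be the numbers of old and new neighbours of $v$ outside $T$. The conditional probability of properties 1 to 3 is bounded by a product over the unspoiled vertices. The factor is $p_0+O(\eps)$ for a row, $(1-p_0+O(\eps))^{a_v}$ for a column which is not a leaf, and $O(\eps)a_v+b_v$ for a leaf. The $a_v,b_v$ are independent binomial variables. After averaging over them, the three factors are at most
\[ p_0+\eps_1,\qquad p_1+\eps_1,\qquad \eps_1, \]
where $\eps_1$ is a constant multiple of $\eps$. The choice of the spoiled vertices and their missing factors cost $(\log n)^{O(1)}$.

It remains to sum over $T$, which we root at a leaf. Fix $z\in(1,1/\rho)$ and give each column an extra weight $z$. For large $n$, the total weight of the subtrees hanging from a column is bounded by the limit of the iterates, started at $0$, of
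\[ \Psi(g)=z\Big(\eps_1+(p_1+\eps_1)\big(e^{(d_1+\eps_1)h(g)}-1\big)\Big),\qquad h(g)=(p_0+\eps_1)\big(e^{(d_0+\eps_1)g}-1\big). \]
For $\eps_1=0$ we have $\Psi(0)=0$ and $\Psi'(0)=z\rho<1$. So $\Psi(g_0)<g_0$ for some $g_0>0$. This persists for small $\eps$, and the iterates are then bounded by $g_0$. The sum over $T$ is thus at most $m(\log n)^{O(1)}z^{-\ell}$, which is $O(n^{-3})$ for $C_0=5/\log z$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop1}]
Write $x\prec y$ for $x\le(\log n)^{O(1)}y$. We must show that every vector $y=Au$ has a preimage of norm $\prec\|y\|$.

\emph{The columns of $F$.} Condition on $A'$. For a new row $r$, let $\xi_r=e_ve_v^T$ if this row equals $e_v^T$ with $v\in F$, and $\xi_r=0$ otherwise. Set $\Sigma=A'^TA'+(\log n)^{-8}\sum_r\xi_r$. Then $\Sigma\preceq A^TA$, and its mean is $\bar\Sigma=A'^TA'+c'(\log n)^{-8}P_F$, where $P_F$ is the coordinate projection and $c'$ is bounded below. All these matrices act on the range of $A'^T$, which contains $e_v$ for $v\in F$. On this space, the matrices $(\log n)^{-8}\bar\Sigma^{-1/2}\xi_r\bar\Sigma^{-1/2}$ have norm at most $(\log n)^{-2}$, by the definition of $F$. The sum of their means is at most the identity.

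The matrix Bernstein inequality \cite{Tr} states that independent centered symmetric $m\times m$ matrices with $\|B_r\|\le R$ and $\|\sum\E B_r^2\|\le R$ satisfy $\PP(\|\sum B_r\|\ge1/2)\le2me^{-1/(10R)}$. We apply it with $R=(\log n)^{-2}$. W.o.p.\ $\Sigma\succeq\bar\Sigma/2$, and hence $\|P_Fu\|\prec\|y\|$.

\emph{The components of $\G^\circ$.} Each component has at most $C_2$ independent cycles. Otherwise, take a spanning tree and $C_2+1$ more edges, and delete the rows of degree one; by Lemma \ref{lem7}, the result contradicts (c). Two perfect matchings of a subgraph differ by an element of the cycle space, so every minor of the matrix of a component is at most $2^{C_2}$ in absolute value. A maximal invertible submatrix therefore has an inverse of norm at most $2^{C_2}\ell$. Hence every vector in the range of the matrix of $\G^\circ$ has a preimage which is at most $2^{C_2}\ell$ times larger. We apply this to the restriction of $y-AP_Fu$ to the rows of $\G^\circ$, and add $P_Fu$. This gives $u'$ with $\|u'\|\prec\|y\|$ and $Au'=y$ outside $\mathcal R_{k+1}$.

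\emph{The removed rows.} Take $t=k+1,\dots,1$ in turn. Each row of $\mathcal R_t\setminus\mathcal R_{t-1}$ has a neighbour whose other neighbours are in $\mathcal R_{t-1}$. Changing $u'$ at this column corrects the equation of that row and affects no other row outside $\mathcal R_{t-1}$. Each of these $k+1$ rounds changes $u'$ by at most $\|y\|+\|A\|\|u'\|$. At the end, $Au'=y$ and $\|u'\|\prec\|y\|$.
\end{proof}

\subsection{Asymptotic expansion of linear statistics}
We assume \eqref{hyp}. For an $N\times M$ matrix $A$ with independent Bernoulli entries of parameter $c/N$, put
\[ \mathcal L_{N,M}(f)=\tr f\big((AA^T)^{1/2}\big),\qquad \Delta_{N,M}(f)=\E\mathcal L_{N,M}(f)-N\int f\,\mathrm d\nu_{(cM/N,\,c)}. \]
A sequence of even functions $f=f_n:\R\to[0,1]$ with $f(0)=0$ is \emph{admissible} if
\[ \|f^{(l)}\|_\infty\le\Lambda^l\qquad\text{for }l\le r:=\lceil3\log n\rceil, \]
where $\Lambda=(\log n)^B$ for a fixed $B\ge1$. Convolving an indicator function with $r+1$ uniform densities of width $\tau/(r+1)$ gives such bounds with $\Lambda=2(r+1)/\tau$. So admissible functions can approximate indicators at any scale $\tau=(\log n)^{-O(1)}$. The square of an admissible function is admissible.

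\begin{lemma}\label{lem8}
If $f$ is admissible, then $|\Delta_{n,m}(f)|\le(\log n)^{O(1)}$. If moreover $f(s)=0$ for $|s|>(\log n)^{-1/2}$, then $\Delta_{n,m}(f)\to0$.
\end{lemma}
\begin{proof}
Let $q=\lceil(10\Lambda)^3\rceil$ and $K=q^{2/3}$. By Jackson's theorem \cite{Ch}, the distance on $[-K,K]$ from $f$ to the polynomials of degree at most $q$ is bounded by
\[ \frac{(\pi K/2)^r\,\|f^{(r)}\|_\infty}{(q+1)q\cdots(q-r+2)}\le(\pi/10)^r\le n^{-3}. \]
Let $P$ be an even polynomial achieving this bound. By the extremal property of Chebyshev polynomials, $|P(s)|\le2(2|s|/K)^q$ for $|s|\ge K$.

Fix an integer $\bar\alpha>\alpha$, and let $c\le N\le n$ and $M\le\bar\alpha N$. The norm $\|A\|$ is a convex $1$-Lipschitz function of the entries, with median at most $\log n$. Talagrand's inequality gives $\PP(\|A\|>\log n+t)\le2e^{-t^2/4}$, so that
\[ \E\big[(2\|A\|/K)^q;\|A\|>K\big]\le e^{-q}. \]
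A closed walk of length $2q$ on a tree is described by a Dyck path and by the endpoints of its $q$ outward steps. There are thus at most $(4q)^q$ such walks up to relabeling, and $\int s^{2q}\mathrm d\nu_{(cy,c)}\le(Cq)^q$ for $y\le\bar\alpha$. It follows that $\int_{s>K}(2s/K)^q\,\mathrm d\nu_{(cy,c)}\le e^{-q}$. Consequently,
\begin{equation}\label{approx}
|\E\mathcal L_{N,M}(P)|\le3N,\qquad |\Delta_{N,M}(f)-\Delta_{N,M}(P)|=O(n^{-2}).
\end{equation}

Expand $N^{-1}\E\tr(AA^T)^k$ over closed walks, and put $x=1/N$, $y=M/N$. A class of walks with $a$ rows, $b$ columns and $l$ distinct edges contributes
\[ c^l\,x^{l+1-a-b}\prod_{t=0}^{a-1}(1-tx)\prod_{t=0}^{b-1}(y-tx), \]
where $a+b\le l+1$ and $l\le2k$. Hence $N^{-1}\E\mathcal L_{N,M}(P)=Q(1/N,M/N)$ for a polynomial $Q$ of degree at most $q$ in each variable. Only trees remain at $x=0$, so $Q(0,y)=\int P\,\mathrm d\nu_{(cy,c)}$.

As in \cite{CGTH}, we use Markov's inequality: a polynomial $R$ of degree $q$ satisfies $\|R'\|_\infty\le2q^2\|R\|_\infty/|\mathcal I|$ on any interval $\mathcal I$. For $q^3\le N\le q^6$, the points $M/N$ have spacing at most $q^{-3}$. So \eqref{approx} implies $|Q(1/N,y)|\le4$ for all $y\in[0,\bar\alpha]$. These points $1/N$ leave gaps of length at most $q^{-6}$ in $[0,q^{-3}]$. Hence $|Q|\le5$ on $[0,q^{-3}]\times[0,\bar\alpha]$. On this rectangle, Markov's inequality gives
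\[ |\partial_xQ|\le Cq^5,\qquad |\partial_x\partial_yQ|\le Cq^7,\qquad |\partial_x^2Q|\le Cq^{10}. \]
Since $\Delta_{N,M}(P)=N\big(Q(1/N,M/N)-Q(0,M/N)\big)$, the first claim follows.

For the second claim, take $N=q^{11}$ and $M=\lfloor Nm/n\rfloor$. Both $\Delta_{n,m}(P)$ and $\Delta_{N,M}(P)$ equal $\partial_xQ(0,m/n)+O(q^{10}/N)$. Therefore
\[ \Delta_{n,m}(f)=\Delta_{N,M}(f)+o(1). \]
Now $\log N=O(\log\log n)$, so $f$ vanishes above $(\log N)^{-C}$ for every fixed $C$ and large $n$. Proposition \ref{prop1}, applied at size $N$, gives $\E\mathcal L_{N,M}(f)=O(N^{-2})$. Theorem \ref{thm1} gives $N\int f\,\mathrm d\nu_{(cM/N,c)}\le Ne^{-\kappa\sqrt{\log n}/2}\to0$. So $\Delta_{N,M}(f)\to0$.
\end{proof}

\begin{lemma}\label{lem9}
If $g$ is admissible, then $\mathbf{Var}\,\mathcal L_{n,m}(g^2)\le(\log n)^{O(1)}\big(1+\E\mathcal L_{n,m}(g)\big)$.
\end{lemma}
\begin{proof}
Let $H$ be the adjacency matrix of the bipartite graph of $A_n$, so that $\tr g(H)^2=2\mathcal L_{n,m}(g^2)$. Let $H'=H+E$ be obtained by adding or deleting an edge $\{v,w\}$. Let $(\lambda_a,\varphi_a)$ and $(\lambda'_b,\varphi'_b)$ be the eigenpairs of $H$ and $H'$. Using $x^2-y^2\le2x(x-y)$ and then Taylor's formula at $\lambda_a$,
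\begin{align*}
\tr g(H)^2-\tr g(H')^2&\le2\sum_{a,b}g(\lambda_a)\big(g(\lambda_a)-g(\lambda_b')\big)\langle\varphi_a,\varphi_b'\rangle^2\\
&\le2\sum_ag(\lambda_a)\Big(\Lambda|\langle\varphi_a,E\varphi_a\rangle|+\Lambda^2\|E\varphi_a\|^2\Big)\\
&\le4\Lambda^2\big(g(H)_{vv}+g(H)_{ww}\big).
\end{align*}
The Efron-Stein inequality bounds the variance by the sum, over the resampled entries, of the expected squared positive parts of these differences. Resampling an absent edge changes it with probability $c/n$. Since $0\le g(H)_{vv}\le1$, the variance is at most $C\Lambda^4\,\E\sum_v(1+\deg v)g(H)_{vv}$, and (a) concludes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $C$ be given by Proposition \ref{prop1}. For $0<t<t'$, take an admissible $f$ which equals $1$ on $[(\log n)^{-C},t/\log n]$ and vanishes above $t'/\log n$. With probability tending to one, $\mathcal N_n(t/\log n)\le\mathcal L_{n,m}(f)$. By Lemma \ref{lem8} and Theorem \ref{thm1},
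\[ \E\mathcal L_{n,m}(f)\le n^{1-\kappa/t'+o(1)}+o(1). \]
If $t<\kappa$, we take $t'<\kappa$ and obtain the first claim. If $t>\kappa$, we let $t'\to t$ and obtain the upper bound in the second.

For the lower bound, let $\kappa<t'<t$. Take an admissible $g$ which equals $1$ on $[t'/(2\log n),t'/\log n]$ and vanishes above $t/\log n$. By Lemma \ref{lem8} and Theorem \ref{thm1},
\[ \E\mathcal L_{n,m}(g^2)\ge n^{1-\kappa/t'+o(1)},\qquad \E\mathcal L_{n,m}(g)\le n^{1-\kappa/t+o(1)}. \]
For $t'$ close to $t$, Lemma \ref{lem9} shows that the variance of $\mathcal L_{n,m}(g^2)$ is negligible compared with the square of its mean. With probability tending to one, we thus have $\mathcal N_n(t/\log n)\ge\mathcal L_{n,m}(g^2)\ge n^{1-\kappa/t'+o(1)}$. It remains to let $t'\to t$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
The spectral measures converge weakly and their expected positive moments are bounded. So only the small singular values need attention. By Proposition \ref{prop1}, we may assume that none lies in $(0,(\log n)^{-C})$. For a small constant $s_0$ and $(\log n)^{-C}\le s\le s_0$, Lemma \ref{lem8} and Theorem \ref{thm1} bound the expected number of singular values in $[s,2s]$ by $ne^{-\kappa/(4s)}+(\log n)^{O(1)}$. We sum over dyadic values of $s$. The contribution of the singular values below $s_0$ then tends to $0$ in probability, as $n\to\infty$ and then $s_0\to0$.
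\end{proof}

\end{document}
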